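# Resistant dispersion operators can misorder principal components: sharp limits under exchangeability

Claude

*Autonomous unpublished manuscript*

## Summary

The dispersion operator of a random function with sign-symmetric Karhunen–Loève coefficients has the eigenfunctions of the covariance operator. Kraus & Panaretos (2012) conjectured that, perhaps under further assumptions, it also has them in the same order. We settle the question for exchangeable coefficients, the assumption that suffices for the spherical covariance operator. The loss $u^q$, $q\geqslant1$, preserves the order throughout this model if and only if $4-2\sqrt2\leqslant q\leqslant q_+$, where $q_+\approx16{\cdot}83$ is explicit. Any convex loss that preserves the order has a score function growing at least as fast as $u^{3-2\sqrt2}$, and this exponent is optimal. A ratio of eigenvalues can at worst be inverted, and the spatial dispersion operator approaches this extreme. The examples showing sharpness are two-dimensional. For every convex loss with bounded score function, we also construct processes of infinite rank, with independent and identically distributed coefficients, whose leading components are ranked in any prescribed order. Two such processes can have equal dispersion operators although almost all of their variance lies along orthogonal directions.

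*Some key words*: Exchangeability; Karhunen–Loève expansion; $M$-estimation; Median covariation matrix; Spectral truncation; Two-sample testing.

## 1. Introduction

A resistant substitute for the covariance operator is nearly always used through its leading eigenfunctions. It must therefore rank the eigenfunctions correctly, as well as recover them. For the spherical covariance operator the ranking is well understood. Following finite-dimensional work by Marden (1999) and Visuri et al. (2000), Gervini (2008, Theorem 3) showed that it retains the order whenever the Karhunen–Loève expansion is finite and its standardized coefficients are sign-symmetric and exchangeable. Boente et al. (2014) treated elliptical laws on Hilbert spaces, and Dürre et al. (2016) proved that, for multivariate elliptical laws, ratios of eigenvalues are drawn towards one. Raymaekers & Rousseeuw (2019) obtained preservation of order for general radial weights when the density is elliptical and decreasing.

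Kraus & Panaretos (2012) introduced a different family, the dispersion operators, which are $M$-functionals of location for the tensor square of a centred observation. They proved that sign symmetry gives these operators the eigenfunctions of the covariance. After recalling Gervini's theorem, they conjectured that the order is retained too, allowing that further assumptions might be needed. The matter bears directly on their two-sample test, which uses only the leading eigenfunctions. The spatial member of the family, also called the median covariation matrix, has since been used for online principal component analysis by Cardot & Godichon-Baggioni (2017), who record the conjecture, and for reconstructing covariance matrices by Godichon-Baggioni & Robin (2022). We know of no earlier proof or counterexample. Results on radial weights do not apply, because the weight that a dispersion operator gives to an observation depends on its direction and on the operator itself.

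This paper shows that Gervini's theorem has no counterpart for any dispersion operator with a bounded score function, and finds the slowest growth of the score for which it does have one. We then determine how large a reversal can be. Finally, we show that independence of the coefficients does not restore the order, and draw the consequences for the two-sample test. The positive results use the familiar device of interchanging two coefficients, which also underlies the results on the spherical covariance. We apply it after minimizing the objective subject to a tie between the two eigenvalues being compared. All proofs are in the Appendix.

## 2. The order of the dispersion eigenvalues

### 2·1. *Setting*

By a loss we mean a differentiable, strictly increasing, convex function $\rho$ on $[0,\infty)$ with $\rho(0)=0$. Its derivative $\rho'$ is the score function. The loss is fixed, that is, not studentized. Let $X$ be a random element of a separable Hilbert space $\mathcal H$, with centre $\mu$. Its $\rho$-dispersion operator $\mathscr R$ is the Hilbert–Schmidt operator minimizing

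$$
M(\mathscr R)=E\big[\rho\{\|(X-\mu)\otimes(X-\mu)-\mathscr R\|\}-\rho(\|X-\mu\|^2)\big],
$$

where the norm of an operator is the Hilbert–Schmidt norm. The loss $u^2$ gives the covariance operator $\mathscr C$, and the loss $u$ gives the spatial dispersion operator. We work in the following model.

*Condition* 1. For some $2\leqslant d\leqslant\infty$,

$$
X=\mu+\sum_{k=1}^d\lambda_k^{1/2}\beta_k\varphi_k,
$$

where the $\varphi_k$ are orthonormal, the $\lambda_k$ are positive and summable, and $E(\beta_k^2)=1$. The joint law of the coefficients $\beta_k$ is unchanged when one of them changes sign or two of them are interchanged. The law of $X$ is not concentrated on four points, and $E\{\rho'(\|X-\mu\|^2+r)\}<\infty$ for all $r>0$.

Here $\mu$ is the centre of symmetry and $\mathscr C=\sum_k\lambda_k\varphi_k\otimes\varphi_k$. The moment requirement makes $M$ finite, and is automatic for $\rho(u)=u^q$ with $1\leqslant q\leqslant2$.

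We use two results of Kraus & Panaretos (2012). By their Proposition 1, $M$ is strictly convex and has a unique minimizer when the law is concentrated neither on a line nor on four points. By their Proposition 2, sign symmetry of the coefficients implies that

$$
\mathscr R=\sum_{k=1}^d\delta_k\,\varphi_k\otimes\varphi_k,\qquad\delta_k\geqslant0 .
$$

Under Condition 1, $\lambda_i=\lambda_j$ implies $\delta_i=\delta_j$, by uniqueness. We call $\rho$ *order preserving* if, for every law satisfying Condition 1, $\lambda_i>\lambda_j$ implies $\delta_i>\delta_j$.

### 2·2. *Losses that preserve the order*

Power losses are of particular interest because they give scale equivariant operators. Define

$$
\kappa=\max_{0\leqslant y\leqslant1}\frac{y^2(1-y)}{1+(1-y)^2},\qquad
q_-=4-2\sqrt2\approx1{\cdot}172,\qquad q_+=2+\frac2\kappa\approx16{\cdot}83 .
$$

The maximum is attained at the real root of $y^3-4y^2+8y-4$.

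**Theorem 1.** *Let $\rho(u)=u^q$ with $q\geqslant1$. The following statements are equivalent:*

(i) *$q_-\leqslant q\leqslant q_+$;*

(ii) *$\rho$ is order preserving;*

(iii) *whenever $X$ satisfies Condition 1 and $U$ is an orthogonal operator such that $X$ and $UX$ have the same dispersion operator, they have the same covariance operator.*

*If* (i) *fails, there is a law on at most eight points that satisfies Condition 1 with $d=2$ and has $\lambda_1>\lambda_2$ but $\delta_1<\delta_2$.*

The spatial dispersion operator lies outside this range. The next result shows that no other shape of loss improves on the lower endpoint.

**Theorem 2.** *Let $\rho$ be any loss.*

(a) *Suppose that $\lambda_1>\lambda_2$ implies $\delta_1\geqslant\delta_2$ for every five-point law satisfying Condition 1 with $d=2$. Then $\rho'(u)/u^{3-2\sqrt2}$ is nondecreasing on $(0,\infty)$. In particular, every order-preserving loss satisfies*

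$$
\rho'(u)\geqslant\rho'(1)\,u^{3-2\sqrt2}\qquad(u\geqslant1).
$$

(b) *Suppose that $\rho$ is twice continuously differentiable on $(0,\infty)$ and that*

$$
3-2\sqrt2\leqslant u\rho''(u)/\rho'(u)\leqslant3+2\sqrt2\qquad(u>0).
$$

*Then $\rho$ is order preserving.*

Part (a) excludes Huber's loss with any cut-off, and every other loss with bounded score function. Equality holds in (a) for $\rho(u)=u^{q_-}$, which is in this sense the most resistant order-preserving loss. With that loss, the contribution of an observation $x$ to the estimating equation grows like $\|x\|^{6-4\sqrt2}\approx\|x\|^{0\cdot343}$, against $\|x\|^2$ for the covariance operator.

### 2·3. *The extent of a reversal*

A reversal would matter little if it could only occur between nearly equal eigenvalues. For the spatial dispersion operator it can occur at any ratio.

**Theorem 3.** (a) *For every loss and every law satisfying Condition 1, $\lambda_i>\lambda_j$ implies*

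$$
\lambda_i\delta_i\geqslant\lambda_j\delta_j .
$$

(b) *Let $\rho(u)=u$ and fix $\lambda_1>\lambda_2>0$. There is a sequence of five-point laws, satisfying Condition 1 with $d=2$ and with these covariance eigenvalues, along which $\delta_1/\delta_2\to\lambda_2/\lambda_1$.*

In the limit in (b), the spatial dispersion is proportional to the inverse of the covariance on the span of $\varphi_1$ and $\varphi_2$. A component that carries 99% of the variance can thus carry barely more than 1% of the dispersion.

These reversals do not depend on the presence of atoms. Add to each of the two coefficients a small multiple of an independent copy of a bounded symmetric variable with a smooth density, and restandardize. Condition 1 still holds. As the multiple tends to zero the convex objectives converge locally uniformly, so their minimizers converge.

### 2·4. *Independent coefficients and the two-sample test*

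The examples above have two dependent coefficients. Functional data are more often modelled by infinite expansions with independent and identically distributed coefficients. In that model too, a resistant dispersion operator can rank the leading components in any order.

**Theorem 4.** *Let $\rho$ be a loss such that $\rho'(u)=o(u^\gamma)$ as $u\to\infty$ for every $\gamma>0$, for example a loss with bounded score function. Let $p\geqslant2$ and $\ell_1>\dots>\ell_p>0$. There exists $\nu\in(0,1/2]$ with the following property.*

*Take any $\tau_1,\dots,\tau_p\in[1-\nu,1+\nu]$, any empty, finite or infinite sequence of positive numbers $\ell_{p+1},\ell_{p+2},\dots$ with sum at most $\nu$, and corresponding orthonormal elements $\varphi_k$. Then there is a process satisfying Condition 1, whose coefficients are independent with a common symmetric, compactly supported, infinitely differentiable density, such that for some $c_1,c_2>0$,*

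$$
\lambda_k=c_1\ell_k\ \ \text{for all }k,\qquad\delta_k=c_2\tau_k\ \ (k\leqslant p),\qquad\sum_{k>p}\delta_k\leqslant c_2/10 .
$$

*For $\rho(u)=u$ one may take $c_1=1$.*

However widely the first $p$ covariance eigenvalues are separated, every ranking of them occurs, with or without ties. Kraus & Panaretos (2012) suggest basing their test on the fewest eigenfunctions that account for 80% of the trace of the dispersion operator. The first part of the following corollary concerns this rule, and the second concerns the null hypothesis itself.

**Corollary 1.** *Let $\rho$ be as in Theorem 4, let $\mathcal H$ be infinite dimensional and let $0<\varepsilon<1/2$. Each of the following occurs for some process $X$ of infinite rank, with coefficients as in Theorem 4 and $\lambda_1\geqslant(1-\varepsilon)\operatorname{tr}\mathscr C$.*

(a) *The 80% rule, applied to $\mathscr R$, selects a subspace orthogonal to $\varphi_1$.*

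(b) *The process $Y$ obtained from $X$ by interchanging $\varphi_1$ and $\varphi_2$ has the same dispersion operator as $X$.*

In (b), the distance between the two covariance operators is at least $\sqrt2(1-2\varepsilon)\operatorname{tr}\mathscr C$. No two covariance operators with this trace are further apart than $\sqrt2\operatorname{tr}\mathscr C$. Nevertheless, the hypothesis of equal dispersion operators is true. A test of that hypothesis that holds its asymptotic level at this pair therefore has asymptotic power no greater than its level, however many components it uses.

With $d=p=2$, the same construction shows that the spatial dispersion need not determine the covariance even when the law of the coefficients is known. Reconstructions such as that of Godichon-Baggioni & Robin (2022) thus need assumptions on this law beyond symmetry. Our example does not concern the Gaussian and Student models that they implement.

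The densities in Theorem 4 spread their mass over many orders of magnitude, and some departure from ellipticity is unavoidable for the usual resistant losses.

**Proposition 1.** *Suppose that Condition 1 holds, that the law of the coefficients is invariant under rotations in every coordinate plane, and that $\operatorname{pr}(X=\mu)=0$. If $\rho'(u)/u$ is nonincreasing, as it is for the spatial and Huber losses, then $\lambda_i>\lambda_j$ implies $\delta_i>\delta_j$.*

We have not found the exact range of powers for the submodel of independent coefficients. In that submodel the order is preserved for $q_-\leqslant q\leqslant q_+$, by Theorem 1, and the proof of Theorem 4 shows that it can fail for all $q$ sufficiently close to one.

## 3. An illustration: a five-point distribution

A reversal can be checked by hand. Let $X=0$ with probability $7/32$, and let $X$ take each of the values $\pm150^{1/2}\varphi_1$ and $\pm88^{1/2}\varphi_2$ with probability $25/128$. Condition 1 holds, with $\lambda_1/\lambda_2=150/88$.

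The operator $X\otimes X$ is diagonal. Its diagonal is $(150,0)$, $(0,88)$ or $(0,0)$, with probabilities $25/64$, $25/64$ and $7/32$. These points lie at distances $125$, $55$ and $55$ from $(33,44)$, and

$$
\frac{25}{64}\,\frac{(117,-44)}{125}+\frac{25}{64}\,\frac{(-33,44)}{55}+\frac7{32}\,\frac{(-33,-44)}{55}=(0,0).
$$

Hence the spatial dispersion eigenvalues are $\delta_1=33$ and $\delta_2=44$.

To see the cause, consider a trial value with $\delta_1=\delta_2=t$. An observation $s^{1/2}\varphi_1$ pulls $\delta_1-\delta_2$ upwards with strength $s/\{(s-t)^2+t^2\}^{1/2}$. This quantity rises to $\sqrt2$ at $s=2t$ and then falls towards $1$. Of two observations beyond the peak, the larger therefore has the weaker pull. The exponent $3-2\sqrt2$ is exactly the growth of the score function needed to cancel the steepest part of the fall.

## Appendix

### *Preliminaries*

Take $\mu=0$, and write $\psi=\rho'$ and $x_k=\lambda_k\beta_k^2$. The function $\psi$ is continuous, nondecreasing and positive on $(0,\infty)$. For a square-summable sequence $\delta$, let $m(\delta)=M(\sum_k\delta_k\varphi_k\otimes\varphi_k)$, and let $D_\delta$ be the distance from $X\otimes X$ to $\sum_k\delta_k\varphi_k\otimes\varphi_k$. Then

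$$
D_\delta^2=\sum_k(x_k-\delta_k)^2+\sum_{k\ne l}x_kx_l. \tag{A1}
$$

The function $m$ is continuous and strictly convex. It is also coercive, by Fatou's lemma: its integrand divided by $\|\delta\|$ is at least $-\psi(\|X\|^2)$ and has a positive lower limit as $\|\delta\|\to\infty$. If $D_\delta>0$ almost surely, or if $\psi(0)=0$, dominated convergence shows that the derivative of $m$ at $\delta$ in the direction $v$ is

$$
-E\Big\{\frac{\psi(D_\delta)}{D_\delta}\sum_kv_k(x_k-\delta_k)\Big\}, \tag{A2}
$$

where the integrand is taken to be zero when $D_\delta=0$.

When comparing two components, we label them 1 and 2, with $\lambda_1>\lambda_2$. Put

$$
a=\beta_1^2,\quad b=\beta_2^2,\quad s=\lambda_1a+\lambda_2b,\quad\tilde s=\lambda_1b+\lambda_2a,\quad c=\sum_{k\geqslant3}x_k .
$$

By the *paired sum* of an integrand we mean its value plus its value after interchanging $a$ and $b$. By exchangeability, the paired sum has twice the expectation of the integrand. When studying it we may assume that $a\geqslant b$, so that $s\geqslant\tilde s$.

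Let $\delta^*$ minimize $m$ on the hyperplane $\delta_1=\delta_2$, and put $t=\delta_1^*$. Replacing coordinates by their positive parts does not increase (A1), so $t\geqslant0$. At $\delta^*$, expression (A1) becomes

$$
D(s)^2=(s-t)^2+t^2+2cs+h, \tag{A3}
$$

where $h\geqslant0$, like $c$, depends only on the other coefficients. For fixed $c$ and $h$, and $s>0$, define

$$
w(s)=\frac{\psi\{D(s)\}}{D(s)},\qquad g(s)=sw(s),\qquad\eta(s)=\frac{\mathrm d\log D(s)}{\mathrm d\log s}=\frac{s(s-t+c)}{D(s)^2}.
$$

We have $2\eta(s)-1=(s^2-2t^2-h)/D(s)^2$ and

$$
2\{(s-t)^2+t^2\}^2-(s^2-2t^2)^2=(s^2-4st+2t^2)^2 .
$$

It follows that

$$
\frac{1-\sqrt2}2\leqslant\eta(s)\leqslant\frac{1+\sqrt2}2, \tag{A4}
$$

and both inequalities are strict unless $s=(2\pm\sqrt2)t$. If $c=h=0$ and $t>0$, the upper bound is attained at $s=(2+\sqrt2)t$.

**Lemma A1.** (a) *If $\psi(0)=0$, then $t>0$ and all the dispersion eigenvalues $\delta_k$ are positive.*

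(b) *Suppose that $D_{\delta^*}>0$ almost surely, as is the case when $t>0$. If for some $v_1,v_2>0$,*

$$
E\big[w(s)\{v_1(x_1-t)-v_2(x_2-t)\}\big]>0,
$$

*then the dispersion eigenvalues satisfy $\delta_1>\delta_2$.*

*Proof.* If $t=0$, then $D_{\delta^*}\geqslant s$, and (A2) at $\delta^*$ is negative for $v=(1,1,0,\dots)$. This contradicts the definition of $\delta^*$. Likewise, if $\delta_k=0$, then $D_\delta\geqslant x_k$ and (A2) is negative in the $k$th coordinate direction. This proves (a).

Under the assumptions of (b), a small step from $\delta^*$ in the direction $(v_1,-v_2,0,\dots)$ gives a point $\delta'$ with $\delta'_1>\delta'_2$ and $m(\delta')<m(\delta^*)$. If the global minimizer $\delta$ had $\delta_1\leqslant\delta_2$, the segment from $\delta$ to $\delta'$ would meet the hyperplane. By convexity, $m$ would there be smaller than $m(\delta^*)$, which is impossible. ∎

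For the two-dimensional examples, let $d=2$, so that $c=h=0$, and define $w$ from (A3) with an arbitrary $t>0$. For a law $\mathsf P$, set

$$
A(\mathsf P)=E_{\mathsf P}\{w(s)(s-2t)\},\qquad B(\mathsf P)=E_{\mathsf P}\{w(s)(x_1-x_2)\},
$$

where $x_k=\langle X,\varphi_k\rangle^2$ and $s=x_1+x_2$. Both quantities are linear in $\mathsf P$.

**Lemma A2.** *If $\mathsf P$ satisfies Condition 1 with $d=2$ and $A(\mathsf P)=0$, then $\delta_1-\delta_2$ has the sign of $B(\mathsf P)$, and vanishes if $B(\mathsf P)=0$.*

*Proof.* By (A2), the gradient of $m$ at $(t,t)$ is $(-B/2,B/2)$. If $B=0$, this point is the minimizer. Otherwise, convexity gives $0>m(\delta)-m(t,t)\geqslant-B(\delta_1-\delta_2)/2$. ∎

Given $\ell_1>\ell_2>0$ and $y>0$, we use three kinds of law:

- $\mathsf O$, the point mass at zero;
- $\mathsf A_y$, uniform on the four points $\pm(y\ell_1)^{1/2}\varphi_1$ and $\pm(y\ell_2)^{1/2}\varphi_2$;
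- $\mathsf D_y$, uniform on the four points $\pm(y\ell_1)^{1/2}\varphi_1\pm(y\ell_2)^{1/2}\varphi_2$.

Any finite mixture of these that charges more than four points satisfies Condition 1, with $(\lambda_1,\lambda_2)$ proportional to $(\ell_1,\ell_2)$.

### *Proof of Theorem 2*

(a) Fix $t>0$ and take $c=h=0$. We claim that $g$ is nondecreasing on $(2t,\infty)$. If not, there are $\ell_1>\ell_2>2t$ with $g(\ell_1)<g(\ell_2)$. Then $A(\mathsf A_1)>0$ and $B(\mathsf A_1)=\{g(\ell_1)-g(\ell_2)\}/2<0$, while $A(\mathsf O)<0$ and $B(\mathsf O)=0$. Some mixture of $\mathsf A_1$ and $\mathsf O$ therefore has $A=0$ and $B<0$. By Lemma A2, this five-point law has $\delta_1<\delta_2$, contrary to the assumption.

Given $u>0$, choose $t$ so that $D(s_0)=u$ at $s_0=(2+\sqrt2)t$. For $s>s_0$, the inequality $g(s)\geqslant g(s_0)$ reads

$$
\frac{\log\psi\{D(s)\}-\log\psi(u)}{\log D(s)-\log u}\geqslant1-\frac{\log s-\log s_0}{\log D(s)-\log u}.
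$$

As $s\downarrow s_0$, the right-hand side tends to $1-1/\eta(s_0)=3-2\sqrt2$. The continuous function $z\mapsto\log\psi(e^z)-(3-2\sqrt2)z$ thus has a nonnegative lower right derivative everywhere, and so is nondecreasing.

(b) Write $e(u)=u\rho''(u)/\rho'(u)$. The lower bound on $e$ forces $\psi(0)=0$, so $t>0$. We have

$$
\frac{\mathrm d\log g(s)}{\mathrm d\log s}=1+[e\{D(s)\}-1]\,\eta(s),\qquad-\frac2{\sqrt2+1}\leqslant e-1\leqslant\frac2{\sqrt2-1}.
$$

By (A4), this derivative is nonnegative and vanishes at no more than two points. Hence $g$ is strictly increasing.

Suppose that $a\geqslant b$ and $a>0$. Put $z=(\lambda_1a-\lambda_2b)/s>0$ and $\tilde z=(\lambda_1b-\lambda_2a)/\tilde s$. Then

$$
z+\tilde z=\frac{2ab(\lambda_1^2-\lambda_2^2)}{s\tilde s}\geqslant0 .
$$

The paired sum of $w(s)(x_1-x_2)$ is $z\{g(s)-g(\tilde s)\}+(z+\tilde z)g(\tilde s)$. Both terms are nonnegative. The first is positive if $a>b$, and the second is positive if $a=b$. The paired sum vanishes when $a=b=0$, an event of probability less than one. Lemma A1 with $v_1=v_2=1$ now gives $\delta_1>\delta_2$. ∎

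### *Proof of Theorem 1*

*Statement* (i) *implies* (ii). Theorem 2(b) covers $q_-\leqslant q\leqslant2$, so let $2<q\leqslant q_+$. Then $t>0$, and by (A3) and the definition of $\kappa$,

$$
-\frac{\mathrm d\log w(s)}{\mathrm ds}=(q-2)\frac{t-s-c}{D(s)^2}\leqslant(q-2)\frac{\max(t-s,0)}{(s-t)^2+t^2}\leqslant\frac{(q-2)\kappa t}{s^2}\leqslant\frac{2t}{s^2}. \tag{A5}
$$

We apply Lemma A1 with $v_k=1/\lambda_k$. The integrand is $w(s)(a-b+r)$, where $r=t(\lambda_1-\lambda_2)/(\lambda_1\lambda_2)>0$. Its paired sum is

$$
r\{w(s)+w(\tilde s)\}-(a-b)\{w(\tilde s)-w(s)\}. \tag{A6}
$$

This is positive if $a=b$. If $a>b$, integrating (A5) from $\tilde s$ to $s$ gives

$$
\frac{w(\tilde s)-w(s)}{w(\tilde s)+w(s)}=\tanh\Big\{\frac12\log\frac{w(\tilde s)}{w(s)}\Big\}<\frac{t(s-\tilde s)}{s\tilde s}\leqslant\frac r{a-b}.
$$

The last step uses $s-\tilde s=(\lambda_1-\lambda_2)(a-b)$ and $s\tilde s\geqslant\lambda_1\lambda_2(a-b)^2$. Thus (A6) is always positive, and $\delta_1>\delta_2$.

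*Statement* (i) *implies* (iii). By (ii), $\delta_i=\delta_j$ exactly when $\lambda_i=\lambda_j$, and every $\delta_k$ is positive by Lemma A1(a). Hence $\mathscr R$ and $\mathscr C$ have the same eigenspaces, including their kernels, and commute with the same orthogonal operators. The dispersion and covariance operators of $UX$ are $U\mathscr RU^*$ and $U\mathscr CU^*$, so (iii) follows.

*If* (i) *fails, so do* (ii) *and* (iii). For $q<q_-$, the proof of Theorem 2(a) supplies a value of $t$ and a five-point law with $A=0$ and $B<0$.

For $q>q_+$, take $t=1$ and $(\ell_1,\ell_2)=(1+\varepsilon,1-\varepsilon)$. Let $y$ attain the maximum defining $\kappa$, so that $y\eta(y)=-\kappa$. As $\varepsilon\to0$,

$$
A(\mathsf A_y)\to-w(y)(2-y),\qquad\varepsilon^{-1}B(\mathsf A_y)\to yg'(y)=w(y)\{y-(q-2)\kappa\}.
$$

For $z>1$ we have $A(\mathsf D_z)=2w(2z)(z-1)>0$ and $B(\mathsf D_z)=2\varepsilon zw(2z)$. Mix $\mathsf A_y$ and $\mathsf D_z$ with weights proportional to $1$ and $-A(\mathsf A_y)/A(\mathsf D_z)$. This eight-point law has $A=0$, and its value of $B$ is a positive multiple of

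$$
y-(q-2)\kappa+(2-y)\frac z{z-1}+o(1)\qquad(\varepsilon\to0).
$$

Since $(q-2)\kappa>2$, this is negative if we first take $z$ large and then $\varepsilon$ small.

In both cases Lemma A2 gives $\delta_1<\delta_2$, so (ii) fails. Next, the law $\mathsf D_{2t/(\ell_1+\ell_2)}$ has $A=0$ and $B>0$. A suitable mixture of it with the law just constructed has $A=B=0$, so that $\delta_1=\delta_2$ although $\lambda_1>\lambda_2$. The operator interchanging $\varphi_1$ and $\varphi_2$ then violates (iii). ∎

### *Proof of Theorem 3*

(a) Let $v=(\lambda_1,-\lambda_2,0,\dots)$, and suppose that the minimizer $\delta$ has $\langle v,\delta\rangle<0$. Let $\delta^0$ be its projection on the hyperplane orthogonal to $v$, and put $\delta^\gamma=\delta^0-\gamma v/\|v\|^2$. Then $\delta=\delta^\gamma$ for some $\gamma>0$. We show that $m(\delta^\gamma)$ is nondecreasing in $\gamma\geqslant0$, which contradicts uniqueness.

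Let $a\geqslant b$ and $\gamma>0$, and set

$$
u=\lambda_1^2a-\lambda_2^2b+\gamma,\qquad\tilde u=\lambda_1^2b-\lambda_2^2a+\gamma .
$$

Then $u>0$ and $u\geqslant|\tilde u|$. Resolve the first two coordinates of $x-\delta^\gamma$ along $(\lambda_1,-\lambda_2)$ and $(\lambda_2,\lambda_1)$. The second component and the product $x_1x_2$ are symmetric in $a$ and $b$. By (A1), the distances $D$ and $\tilde D$ before and after the interchange therefore satisfy

$$
D^2=u^2/\|v\|^2+H+2cs,\qquad\tilde D^2=\tilde u^2/\|v\|^2+H+2c\tilde s,
$$

with a common $H\geqslant0$ that does not depend on $\gamma$. In particular, $D\geqslant\tilde D$.

Except at the at most one value of $\gamma$ where $\tilde u=0$, the derivative of $\rho(D)+\rho(\tilde D)$ with respect to $\gamma$ is

$$
\|v\|^{-2}\{\psi(D)\,u/D+\psi(\tilde D)\,\tilde u/\tilde D\}. \tag{A7}
$$

This is positive if $\tilde u>0$. If $\tilde u<0$, then $a>0$ and

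$$
|\tilde u|\leqslant\lambda_2^2a-\lambda_1^2b\leqslant(\lambda_2/\lambda_1)^2u,\qquad s/\tilde s\leqslant\lambda_1/\lambda_2 .
$$

Hence $s/u^2\leqslant\tilde s/\tilde u^2$ and $H/u^2\leqslant H/\tilde u^2$, so $u/D\geqslant|\tilde u|/\tilde D$. Since $\psi(D)\geqslant\psi(\tilde D)$, expression (A7) is again nonnegative. Thus $\rho(D)+\rho(\tilde D)$ is nondecreasing in $\gamma$, and so is $m(\delta^\gamma)$.

(b) Take $\ell_1,\ell_2$ equal to the prescribed eigenvalues, and consider $(1-\varepsilon)\mathsf A_1+\varepsilon\mathsf O$. Up to a constant, its objective is

$$
\tfrac12(1-\varepsilon)f(\delta)+\varepsilon\|\delta\|,\qquad f(\delta)=\|\delta-(\ell_1,0)\|+\|\delta-(0,\ell_2)\| .
$$

The minimizers of $f$ form the segment joining $(\ell_1,0)$ and $(0,\ell_2)$. The point $\bar\delta$ of least norm on this segment is proportional to $(1/\ell_1,1/\ell_2)$. Comparing the objective at its minimizer $\delta(\varepsilon)$ with its value at $\bar\delta$ shows that $\|\delta(\varepsilon)\|\leqslant\|\bar\delta\|$, and that $f\{\delta(\varepsilon)\}\to\min f$ as $\varepsilon\to0$. Every limit point of $\delta(\varepsilon)$ therefore equals $\bar\delta$. Rescaling $X$ gives exactly the prescribed covariance eigenvalues without changing $\delta_1/\delta_2$. ∎

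### *Proofs of Theorem 4 and Corollary 1*

We fix the desired eigenvalues and solve the estimating equation for the law of the coefficients. Mass near zero is balanced against mass very far away, and small masses in between control the differences among the first $p$ equations. The following lemma shows that they can produce any such differences.

Let $\mathbf 1=(1,\dots,1)\in\mathbb R^p$, let $V$ be its orthogonal complement, and let $\Pi$ be the projection on $V$. Put

$$
G(x)=\frac x{\{(x-1)^2+p-1\}^{1/2}},\qquad\Gamma(y)=\Pi\big(G(\ell_1y),\dots,G(\ell_py)\big).
$$

**Lemma A3.** *There are finitely many points $y_j>0$ and continuous functions $\pi_j:V\to[0,\infty)$ such that $\sum_j\pi_j(\theta)\Gamma(y_j)=\theta$ for all $\theta\in V$.*

*Proof.* We have $G(y)=O(y)$ as $y\to0$, and $G(y)=1+y^{-1}+O(y^{-2})$ as $y\to\infty$. Hence

$$
J(\sigma)=\int_0^\infty y^{\sigma-1}\{G(y)-1\}\,\mathrm dy
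$$

is continuous on $(0,1)$, tends to $-\infty$ as $\sigma\downarrow0$, and tends to $+\infty$ as $\sigma\uparrow1$. It therefore has a zero $\sigma_0$.

Suppose that $z\in V$ satisfies $\langle z,\Gamma(y)\rangle\geqslant0$ for all $y>0$. Since $\sum_kz_k=0$,

$$
\int_0^\infty y^{\sigma-1}\langle z,\Gamma(y)\rangle\,\mathrm dy=J(\sigma)\sum_{k=1}^pz_k\ell_k^{-\sigma}\qquad(0<\sigma<1).
$$

Taking $\sigma=\sigma_0$ shows that $\langle z,\Gamma(y)\rangle$ vanishes identically. Then $\sum_kz_k\ell_k^{-\sigma}=0$ for all small $\sigma>0$, and so $z=0$, because the $\ell_k$ are distinct.

The convex cone generated by the vectors $\Gamma(y)$ thus lies in no closed half-space of $V$, and hence equals $V$. Express each element of a basis of $V$, and its negative, as a finite nonnegative combination of these vectors. Weighting the expressions by the positive and negative parts of the coordinates of $\theta$ gives the functions $\pi_j$. ∎

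*Proof of Theorem* 4. *Step* 1: *a family of laws.* Let $\Theta$ be the closed unit ball of $V\times\mathbb R$. For $(\theta,\zeta)\in\Theta$, define $f\in(0,1)$ by

$$
(1-f)^{-p}=1+p^{1/2}+\zeta .
$$

Let $Z$ have an infinitely differentiable density supported in $[1,2]$. For small $\varepsilon>0$ and large $n$, let $F_{\theta,\zeta}$ be the mixture of the laws of

- $Z/n$, with weight $(1-f)\{1-\varepsilon\sum_j\pi_j(\theta)\}$;
- $y_j+Z/n$, with weight $(1-f)\varepsilon\pi_j(\theta)$, for each $j$;
- $\exp(nZ)$, with weight $f$.

Let $a_1,a_2,\dots$ be independent with law $F_{\theta,\zeta}$. In this proof put $x_k=\ell_ka_k$ and $x=(x_1,\dots,x_p)$. When $d=p$ and $\delta=\mathbf 1$, the distance in (A1) is $\bar D=\{(\sum_{k\leqslant p}x_k-1)^2+p-1\}^{1/2}\geqslant1$. Define

$$
\Psi(\theta,\zeta)=E\{(x-\mathbf 1)/\bar D\}.
$$

The integrand has norm at most one.

*Step* 2: *approximating $\Psi$.* Condition on the mixture components from which $a_1,\dots,a_p$ are drawn, and let $n\to\infty$. If at least one is drawn from the last component, the coordinate with the largest $Z$ among these dominates all the others. The integrand then tends almost surely to the corresponding coordinate vector. This event has probability $1-(1-f)^p$, and by symmetry each coordinate is equally likely to dominate. There are finitely many configurations, and only their probabilities depend on $(\theta,\zeta)$. Consequently, uniformly on $\Theta$,

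$$
(1-f)^{-p}\Psi(\theta,\zeta)\to p^{-1}(p^{1/2}+\zeta)\mathbf 1+\Psi_0(\theta).
$$

Here $\Psi_0(\theta)$ is the expectation of $(x-\mathbf 1)/\bar D$ when each $a_k$ independently equals $y_j$ with probability $\varepsilon\pi_j(\theta)$, and is otherwise zero.

To expand $\Psi_0$, separate the cases in which none, one, or at least two of the $a_k$ are nonzero. By Lemma A3, uniformly in $\|\theta\|\leqslant1$,

$$
\langle\mathbf 1,\Psi_0(\theta)\rangle=-p^{1/2}+O(\varepsilon),\qquad\Pi\Psi_0(\theta)=\varepsilon\sum_j\pi_j(\theta)\Gamma(y_j)+O(\varepsilon^2)=\varepsilon\theta+O(\varepsilon^2).
$$

Define the invertible linear map $L:\mathbb R^p\to V\times\mathbb R$ by $Lz=(\varepsilon^{-1}\Pi z,\langle\mathbf 1,z\rangle)$. We can now fix first $\varepsilon$ and then $n$ so that

$$
\|(1-f)^{-p}L\Psi(\theta,\zeta)-(\theta,\zeta)\|\leqslant1/2\quad\text{on }\Theta. \tag{A8}
$$

All the laws $F_{\theta,\zeta}$ are then supported in a fixed interval $[1/n,\bar a]$.

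*Step* 3: *including the loss and the remaining components.* Let

$$
Q=\{(\xi_k)_{k>p}:0\leqslant\xi_k\leqslant\bar a\ell_k\}.
$$

This is a compact convex set of square-summable sequences, reduced to a point if there are no further components. Let $X^0=\sum_k\pm x_k^{1/2}\varphi_k$, with independent symmetric signs. For $\xi\in Q$, let $D$ be the distance (A1) for $X^0$ at $\delta=(\tau_1,\dots,\tau_p,\xi)$.

We have $\sum_{k>p}x_k\leqslant\bar a\nu$, $\sum_{k>p}\xi_k\leqslant\bar a\nu$ and $|\tau_k-1|\leqslant\nu$. The triangle inequality therefore gives $|D-\bar D|\leqslant C\nu^{1/2}$, where $C$ depends only on $\bar a$ and $\ell_1,\dots,\ell_p$. For all small $\nu$ it follows that $1/2\leqslant D\leqslant N/2$, with a constant $N>1$ that does not depend on $\nu$.

For each $\nu>0$ there exists $T>0$ such that

$$
\psi(NT/2)\leqslant(1+\nu)\psi(T/2). \tag{A9}
$$

Otherwise $\psi(N^j)\geqslant(1+\nu)^j\psi(1)$ for all $j\geqslant1$, contrary to the growth assumption. Put $W=\psi(TD)/\{\psi(T/2)D\}$, so that $1\leqslant WD\leqslant1+\nu$. The vector

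$$
\tilde\Psi(\theta,\zeta,\xi)=\big(E\{W(x_k-\tau_k)\}\big)_{k\leqslant p}
$$

differs from $\Psi(\theta,\zeta)$ by $O(\nu^{1/2})$, uniformly in all the arguments and in the choices of $\tau_k$ and $\ell_{p+1},\ell_{p+2},\dots$. By (A8), we can fix $\nu\leqslant1/2$ so that $\bar a\nu\leqslant1/10$ and

$$
\|(1-f)^{-p}L\tilde\Psi(\theta,\zeta,\xi)-(\theta,\zeta)\|\leqslant1\quad\text{on }\Theta\times Q .
$$

*Step* 4: *solving the estimating equation.* The map

$$
(\theta,\zeta,\xi)\mapsto\Big((\theta,\zeta)-(1-f)^{-p}L\tilde\Psi(\theta,\zeta,\xi),\ \{E(Wx_k)/E(W)\}_{k>p}\Big)
$$

sends $\Theta\times Q$ into itself. To check that it is continuous, note that the joint law of the $a_k$ is weakly continuous in $(\theta,\zeta)$ on the compact product of copies of $[0,\bar a]$. The integrands are jointly continuous in $(a_k)$ and $\xi$, because $\sum_k\ell_k<\infty$. Finally, coordinatewise convergence in $Q$ implies convergence in norm.

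By Schauder's theorem, a continuous map of a nonempty compact convex subset of a Banach space into itself has a fixed point. At such a point, $E\{W(x_k-\delta_k)\}=0$ for every $k$, where $\delta=(\tau_1,\dots,\tau_p,\xi)$. By (A2), the objective for $X=T^{1/2}X^0$ has zero derivative at $T\delta$, which is therefore its minimizer.

The assertions follow with $c_1=TE(a_1)$ and $c_2=T$. The coefficients are $\pm\{a_k/E(a_1)\}^{1/2}$. Their density has the stated properties because $F_{\theta,\zeta}$ has an infinitely differentiable density with compact support in $(0,\infty)$. For $\rho(u)=u$, scale equivariance allows $c_1=1$. ∎

The constants $N$ and $\nu$ do not depend on $\rho$, and the growth assumption was used only for (A9). The conclusion therefore also holds for $\rho(u)=u^q$ whenever $1\leqslant N^{q-1}\leqslant1+\nu$, as stated at the end of § 2·4.

*Proof of Corollary* 1. Take $\ell_1=1$, and choose all the other $\ell_k$ positive, as in Theorem 4, with sum at most $\varepsilon$.

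For (a), take $p=6$ and $\tau=(1-\nu,1,1,1,1,1)$. The five largest dispersion eigenvalues equal $c_2$ and belong to $\varphi_2,\dots,\varphi_6$. The trace lies between $5{\cdot}5c_2$ and $6{\cdot}1c_2$. Since $4/5{\cdot}5<0{\cdot}8<5/6{\cdot}1$, the rule selects exactly the span of these five eigenfunctions.

For (b), take $p=2$ and $\tau=(1,1)$. Then $\mathscr R$ commutes with the interchange of $\varphi_1$ and $\varphi_2$. ∎

### *Proof of Proposition 1*

Rotation invariance gives $\operatorname{pr}(\beta_1=0,\beta_k\ne0)=0$ for every $k$. Since $\operatorname{pr}(X=0)=0$, we have $s>0$, and hence $D(s)>0$, almost surely.

The function $s^2w(s)$ is strictly increasing. Indeed, let $0<s_1<s_2$. If $D(s_2)\leqslant D(s_1)$, then $w(s_2)\geqslant w(s_1)$, because $\psi(u)/u$ is nonincreasing. Otherwise, the monotonicity of $\psi$ and (A4) give

$$
\frac{w(s_2)}{w(s_1)}\geqslant\frac{D(s_1)}{D(s_2)}\geqslant\Big(\frac{s_1}{s_2}\Big)^{(1+\sqrt2)/2}>\Big(\frac{s_1}{s_2}\Big)^2 .
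$$

Condition on $\beta_1^2+\beta_2^2$ and the other coefficients. The polar angle $\omega$ of $(\beta_1,\beta_2)$ is then uniform, and

$$
\frac{\lambda_1\cos^2\omega-\lambda_2\sin^2\omega}{(\lambda_1\cos^2\omega+\lambda_2\sin^2\omega)^2}=\frac{\mathrm d}{\mathrm d\omega}\,\frac{\sin\omega\cos\omega}{\lambda_1\cos^2\omega+\lambda_2\sin^2\omega}.
$$

Thus $(x_1-x_2)/s^2$ has conditional mean zero. Both $s$ and $x_1-x_2$ increase strictly with $\cos^2\omega$. Let $s_0$ be the value of $s$ at which $x_1=x_2$. The conditional mean of $w(s)(x_1-x_2)$ equals that of

$$
s^{-2}(x_1-x_2)\{s^2w(s)-s_0^2w(s_0)\},
$$

which is positive for almost every $\omega$. Lemma A1 with $v_1=v_2=1$ completes the proof. ∎
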